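\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\W}{\mathcal W}
\newcommand{\txi}{\tilde\xi}
\newcommand{\xout}{x_{\mathrm{out}}}

\title{Exact natural-gradient learning for homeostatic dendritic trees\\ and unique-path networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural-gradient descent yields a local plasticity rule for a neuron that sums its inputs linearly.
When nonlinear stages are stacked, the Fisher matrix couples distant synapses and the cost can acquire local minima.
We show that both obstacles can be removed by homeostasis that holds the output distribution of each stage exactly at a set point.
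We study feedforward circuits of graded units with Poisson-spiking outputs and independent afferents, where afferent distributions and set points are bounded distributions blurred by Gaussian noise.
If any two nodes are joined by at most one directed path, as in a dendritic tree, the Fisher matrix is exactly block diagonal, so the natural gradient of the whole circuit is local to each unit.
On every other graph this fails for some weights and distributions.
For a unique-path circuit of any depth and a realizable teacher with positive weights, the averaged dynamics converge to the teacher from every positive initial condition.
For a single neuron, the cost decays exponentially at a rate that depends only on the depth and on bounds for the nonlinearities and input distributions, regardless of the number of synapses, the number of branches and their attenuation.
With a sufficiently small initial learning rate, the spike-driven rule converges with high probability and then attains the Cram\'er--Rao bound.
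\end{abstract}

\section{Introduction}

A normative theory of plasticity has to explain how synapses can serve a common objective when each sees only a small part of the circuit.
Natural-gradient descent \citep{Amari1998} is an attractive basis for such a theory, because its predictions do not depend on how synaptic strength is measured.
\citet{Kreutzer2022} derived it for a Poisson neuron with independent afferents and linear summation.
Their rule compensates for dendritic attenuation and combines homosynaptic with heterosynaptic plasticity.

However, dendrites contain nonlinear stages \citep{Poirazi2003}, and so do networks.
This raises two problems.
First, the Fisher matrix acquires terms that connect different stages, so that the update of one synapse depends on gradients at all the others.
For this reason, \citet{Kreutzer2022} judged the exact natural gradient of a network to be biologically out of reach, and suggested discarding these terms, as in the unit-wise method of \citet{Ollivier2015}.
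Second, the cost of a layered model can have local minima, which no choice of metric removes.

Earlier results address these problems in special regimes.
The Fisher matrix is block diagonal when all units of a directed network are observed, but generally not when some are hidden \citep{Ay2020}.
The natural gradient is tractable in deep linear networks \citep{Bernacchia2018}, and block approximations can be justified at large width \citep{Amari2019,Karakida2020}.
Centering or whitening hidden activity has been used to bring the Fisher matrix closer to a diagonal one \citep{Raiko2012,Desjardins2015}.
Global convergence is known for natural-gradient descent in overparametrized networks on finite data sets \citep{Zhang2019}, for one hidden layer with non-overlapping receptive fields and shared weights \citep{Brutzkus2017}, and for layer-by-layer training on certain tree-shaped Boolean circuits \citep{Malach2019}.
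Recent work on nonlinear dendrites examines how ordinary gradients can be delivered to their synapses \citep{Safaai2026}.
We know of no earlier result in which the exact natural gradient of a deep, nonlinear circuit of finite width is both local and globally convergent.

Here we obtain both properties from one assumption.
Neurons adapt their excitability to the statistics of their input, and a common model of this adaptation is that it maintains a particular distribution of activity \citep{Laughlin1981,Stemmler1999,Triesch2007}.
Suppose that every stage does so.
A weight change can then alter which stimuli drive a unit, but not how often each level of activity occurs.
We show that, if signals never split and rejoin, such a change is Fisher-orthogonal to all weight changes in other units.
The same constraint excludes local minima.
For a dendritic tree, it also gives a global learning rate that is independent of the size of the tree and of attenuation, which is the kind of invariance that motivated natural-gradient plasticity.

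\section{Results}

\subsection{Homeostatic circuits}
\label{sec:model}

We consider a finite directed acyclic graph without parallel edges.
Its sources are \emph{afferents}, which on each trial deliver independent synaptic potentials $x_i$.
The other nodes are \emph{units}, which represent dendritic compartments or neurons with graded activity.
Unit $b$ collects the activities of its $n_b\ge2$ predecessors in a vector $\xi_b$.
Its voltage and activity are
\begin{equation}
V_b=w_b\cdot\xi_b,\qquad U_b=T_b(V_b).
\end{equation}
Units without successors are \emph{outputs}.
Given the afferents, they emit independent Poisson spike counts $y_o$ with means $\phi_o=\phi(U_o)$.
We assume that $\phi$ is positive, bounded and smooth, that $\phi'>0$, and that each derivative of $\log\phi$ is bounded.
The logistic function is an example.

The graph has \emph{unique paths} if any two nodes, afferents included, are joined by at most one directed path.
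With one output, this describes a dendritic tree and its soma.
With several outputs, afferents and hidden units can be shared.
Butterfly networks, in which every output depends on every afferent, are of this kind.
The \emph{depth} $D$ is the largest number of units on a path.

Each unit has a \emph{set point} $\nu_b$, which is a probability distribution.
\emph{Homeostasis} means that, at the current weights, $T_b$ is the increasing function for which $U_b$ has law $\nu_b$.
In terms of cumulative distribution functions,
\begin{equation}
T_b=F_{\nu_b}^{-1}\circ F_{V_b}.
\label{eq:homeo}
\end{equation}
For instance, a Gaussian voltage and a bimodal set point give a sigmoidal $T_b$ with linear tails.
All derivatives with respect to weights include the adaptation of the transfer functions.

We assume throughout that afferent laws and set points are \emph{regular}: each is the law of a bounded variable plus independent, nondegenerate Gaussian noise.
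Every distribution is a weak limit of regular ones.
Shifts and scales can be absorbed into the weights and transfer functions, so we take each law to be centered and its noise to have unit variance.
For a law with distribution function $F$, let $N=\Phi^{-1}\circ F$, where $\Phi$ is the standard normal distribution function.
We fix constants $L,B\ge1$ and $\beta>0$ such that, for all these laws and at all outputs,
\begin{equation}
N'\ge 1/L,\qquad \phi\le B,\qquad (\log\phi)'\le B,\qquad \phi'\ge\beta\ \text{ on }[-4L,4L].
\label{eq:constants}
\end{equation}
Such an $L$ always exists (Lemma~\ref{lem:reg}).
It measures the departure from Gaussianity, and $L=1$ makes all $T_b$ linear.

By Eqn.~\ref{eq:homeo}, only the direction of $w_b$ matters, so we set $|w_b|=1$.
We write $\W$ for the set of configurations in which all weights are strictly positive.
An inhibitory afferent is represented by reversing the sign of $x_i$.
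The teacher is a circuit with the same graph, set points and $\phi$, and with weights $w^*\in\W$.
Its variables carry a star.
The cost is the Kullback--Leibler divergence between teacher and student,
\begin{equation}
C(w)=\sum_o\E\Big[\phi_o^*\log\frac{\phi_o^*}{\phi_o}-\phi_o^*+\phi_o\Big].
\end{equation}

\subsection{Homeostasis makes the natural gradient local}

The Fisher matrix of the circuit is $G=\sum_o\E[\phi_o\,\nabla\log\phi_o\,\nabla\log\phi_o^T]$.
It refers to the output spikes alone, with all intermediate activity hidden.
Let $\Gamma_{bo}=\partial\log\phi_o/\partial V_b$ be the sensitivity of an output to the voltage of unit $b$ on a single trial, and define
\begin{equation}
\delta_b=\sum_o(y_o-\phi_o)\Gamma_{bo},\qquad
\kappa_b=\sum_o\phi_o\Gamma_{bo}^2,\qquad
\txi_b=\xi_b-\E[\xi_b\mid V_b].
\end{equation}
Here $\delta_b$ is the usual backpropagated error, and $\kappa_b$ is its conditional mean square when the spikes are the circuit's own.
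The vector $\txi_b$ is the part of the input that the local voltage does not predict.

\begin{theorem}[Locality]
\label{thm:local}
\leavevmode
\begin{enumerate}
\item[(a)] In a homeostatic circuit with unique paths, all entries of $G$ that connect different units vanish, and the block of unit $b$ is $G_b=\E[\kappa_b\,\txi_b\txi_b^T]$.
On $\W$, its kernel is spanned by $w_b$.
The natural gradient of the log-likelihood of a trial therefore has the components
\begin{equation}
H_b=\delta_b\,G_b^{+}\,\txi_b,
\label{eq:rule}
\end{equation}
where $G_b^+$ is the pseudoinverse.
\item[(b)] If the graph does not have unique paths, then for Gaussian afferents and set points there are positive weights at which $G$ connects two different units.
\item[(c)] Let $U_a$ be any random activity that is continuously differentiable in a parameter $a$ from an interval, with $\E\sup_a|\partial_aU_a|<\infty$.
Let it drive an output with rate $\phi(U_a-\vartheta)$, where $\phi$ is logistic.
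The Fisher entry between $a$ and the threshold $\vartheta$ vanishes for all $(a,\vartheta)$ if and only if the law of $U_a$ does not depend on $a$.
\end{enumerate}
\end{theorem}

By part (a), the unit-wise natural gradient is exact, at any width and depth and at any distance from the teacher.
A unit needs the scalar error that Euclidean gradient descent also needs, together with averages of signals present at that unit.
Parts (b) and (c) show that neither the condition on the graph nor homeostasis can simply be dropped.
In particular, fixing only the mean and variance of the activity is not enough.

\subsection{Homosynaptic and heterosynaptic components}

For Gaussian afferents, the block $G_b$ can be inverted explicitly.
To compare with the single-stage rule, we return here to physical units.
We give $x_i$ the mean $r_i$ and variance $r_i/c_\epsilon$ of a filtered Poisson spike train, where $c_\epsilon$ depends on the synaptic kernel.

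\begin{corollary}
\label{cor:rule}
In a homeostatic circuit with unique paths and positive weights, suppose that unit $b$ has at least one direct afferent and that its direct afferents are Gaussian as above.
Let $X_b=\sum_iw_{bi}(x_i-r_i)$ be their summed drive.
Up to a multiple of $w_b$, which does not affect the circuit, the natural gradient at these synapses is
\begin{equation}
H_{bi}=\frac{\delta_b}{\E\kappa_b}\Big[c_\epsilon\frac{x_i}{r_i}-c_\epsilon-\frac{X_b}{\Var X_b}\,w_{bi}\Big].
\label{eq:three}
\end{equation}
At the connections from other units it is $\delta_b\,\E[\kappa_b\tilde U\tilde U^T]^{-1}\tilde U$, where $\tilde U$ is the corresponding part of $\txi_b$.
\end{corollary}

The bracket contains the three components found by \citet{Kreutzer2022}: a homosynaptic term divided by the input variance, a uniform heterosynaptic term, and a heterosynaptic term proportional to the weight.
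Here they give the exact natural gradient of an entire nonlinear circuit.
Each compartment has its own error and drive, and the coefficient of the last term decreases with that drive, whereas in the single-stage rule it increases with the voltage.
The only matrix left to invert at a dendritic bifurcation has size $2\times2$.

\subsection{Learning converges from every positive initial state}

With spikes supplied by the teacher, the average of Eqn.~\ref{eq:rule} is the natural-gradient flow
\begin{equation}
\dot w_b=v_b(w):=-G_b^+\nabla_bC .
\label{eq:flow}
\end{equation}
Along this flow $\dot C=-\sum_bg_b^2$, where $g_b^2=\nabla_bC^TG_b^+\nabla_bC$.

Let $\pi_{bo}$ be the product of the weights on the path from $b$ to the output $o$, with $\pi_{oo}=1$ and $\pi_{bo}=0$ if there is no path.
These numbers describe attenuation and can be arbitrarily small.
We collect them in a vector $\pi_b$ and set
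\begin{equation}
\theta(w)=\min_b\frac{\pi_b\cdot\pi_b^*}{|\pi_b|\,|\pi_b^*|}.
\end{equation}
This function is positive on $\W$, and it equals $1$ if there is only one output.

\begin{theorem}[Global convergence]
\label{thm:global}
Consider a homeostatic circuit with unique paths and a teacher $w^*\in\W$.
Put
\begin{equation}
M=(13B^2/\beta)^4L^{8D+6},\qquad \lambda=2B^{-3}M^{-D}.
\end{equation}
\begin{enumerate}
\item[(a)] For every $w\in\W$, we have $\sum_bg_b^2\ge\lambda\,\theta(w)^2\,C(w)$.
The teacher is the only stationary point of $C$ in $\W$.
\item[(b)] From every $w(0)\in\W$, the flow exists for all $t\ge0$, keeps all weights bounded away from zero, and converges to $w^*$.
Moreover, $e^t(w(t)-w^*)$ has a finite limit, so that $C(w(t))=O(e^{-2t})$.
\item[(c)] For a dendritic tree, that is, a circuit with one output,
\begin{equation}
C(w(t))\le e^{-\lambda t}\,C(w(0))\qquad\text{for all }t\ge0.
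\end{equation}
\end{enumerate}
\end{theorem}

All units learn at the same time, and no constraint is imposed on the flow: it preserves the signs of the weights by itself.
The constant $\lambda$ is small and has not been optimized.
Its significance is that it depends only on $D$, $L$, $B$ and $\beta$.
It is the same for any number of synapses and branches, any attenuation, any teacher and any initial state.
Euclidean descent in the coordinates $w$ has no such bound.
Its relaxation rates near the teacher are the eigenvalues of $G$, and those of unit $b$ are at most $B^3L^{2D+2}|\pi_b^*|^2$ (Eqn.~\ref{eq:Gupper}).

A tree structure and monotonicity alone do not give this landscape.
With a fixed increasing nonlinearity, even a chain of two stages can have arbitrarily many suboptimal local minima (Sec.~\ref{sec:counter}).

\subsection{Spike-driven learning is Fisher efficient}

We now let the circuit learn from single trials.
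It starts from $w_{t_0}\in\W$.
On each trial $t>t_0$ it receives fresh afferent input and teacher spikes, adds $H_b/t$ to each $w_b$, and normalizes the result.
As in Eqn.~\ref{eq:rule}, the transfer functions and local averages are those of the current weights.

\begin{theorem}[Efficiency]
\label{thm:online}
In the setting of Theorem~\ref{thm:global}, fix initial weights in $\W$ and $\varepsilon\in(0,1)$.
For all sufficiently large $t_0$, there is an event of probability at least $1-\varepsilon$ on which all weights stay positive and $w_t\to w^*$.
Conditionally on this event,
\begin{equation}
\sqrt t\,(w_t-w^*)\Rightarrow\mathcal N\big(0,G(w^*)^+\big),\qquad
2t\,C(w_t)\Rightarrow\chi^2_p,\qquad p=\sum_b(n_b-1).
\end{equation}
\end{theorem}

The limiting covariance is the Cram\'er--Rao bound for the whole circuit.
For a tree with $n$ afferents, counting edges gives $p=n-1$.
The asymptotic learning curve of a neuron is therefore determined by its number of synapses, however they are arranged on the dendrite.

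\subsection{Plastic nonlinearities}

So far, student and teacher have shared their set points, and these determine the nonlinearities.
The nonlinearities can also be made plastic.
Let $\psi_1,\dots,\psi_m$ be smooth bounded functions with bounded derivatives and $\psi_k'>0$, such as activation curves with different thresholds.
Replace the voltage by
\begin{equation}
V_b=\sum_{\text{afferents }i}w_{bi}\,x_i+\sum_{\text{units }c}\ \sum_{k=1}^m w_{bck}\,\psi_k(U_c),
\label{eq:plastic}
\end{equation}
where the sums run over the predecessors of $b$.
The set point of $c$ now only fixes the scale on which its activity is reported.
The shape and distribution of its contribution to $V_b$ have to be learned.

\begin{theorem}
\label{thm:plastic}
Consider a homeostatic circuit of the form of Eqn.~\ref{eq:plastic}, with unique paths and at least one direct afferent per unit.
Let the student and a teacher of the same form have positive weights.
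Then $G$ is block diagonal.
Whenever $C(w)>0$, there is a unit $b$ with $(w_b^*-w_b)\cdot\nabla_bC<0$.
In particular, every stationary point with positive weights has zero cost.
\end{theorem}

\section{Discussion}

Homeostasis is usually viewed as a way of keeping Hebbian plasticity stable \citep{Zenke2017}.
Our results give it a second function.
In circuits with unique paths and independent afferents, it removes the cross-unit terms that appeared to confine exact natural-gradient plasticity to single stages.
It also decouples the learning problems of successive units, because the distribution of a unit's input stays fixed while its predecessors learn.

Two ingredients of our proofs have precedents for single units.
The residual $\xi-\E[\xi\mid V]$ appears in the efficient score of single-index models with an unknown link function \citep{Ichimura1993,Klein1993}.
The use of monotonicity to show progress in the direction of the teacher underlies the Isotron algorithm \citep{Kalai2009}.
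Homeostasis allows both ideas to be applied at every unit of a deep circuit.
Once convergence is known, the efficiency of a $1/t$ schedule follows classical lines \citep{Amari1998}.

The model is idealized in several respects.
Homeostasis is exact and acts on the whole distribution, which presupposes that it is much faster than learning.
We have not analyzed the estimation of $T_b$, $\E[\xi_b\mid V_b]$ and $G_b$ from finitely many trials.
Hidden units are graded and noise-free, and the backpropagated error is taken as given.
The convergence results require a realizable teacher and the correct synaptic signs.
For plastic nonlinearities we have proved locality and the absence of spurious stationary points, but no rate.
We also do not know the best dependence of $\lambda$ on the depth.

Finally, Theorem~\ref{thm:local} distinguishes between architectures.
When signals split and rejoin, as in densely connected networks, unit-wise homeostasis no longer guarantees an exactly local natural gradient.
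A dendritic tree on which each afferent makes one contact meets the condition automatically.

\section{Methods}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the root mean square of a random variable.

\subsection{Properties of the circuit model}
\label{sec:reg}

Unique paths have two consequences that we use throughout.
\begin{enumerate}
\item[(P1)] Different inputs of a unit depend on disjoint sets of afferents.
Hence $\xi_b$ has independent components, and by homeostasis its law does not depend on any weight.
In particular, $T_b$ depends only on $w_b$.
\item[(P2)] For a unit $b$, let $\xout$ denote the afferents that are not its ancestors.
They are independent of $(\xi_b,\xi_b^*)$.
An output $o$ downstream of $b$ depends on the remaining afferents only through $V_b$.
Thus $\phi_o$, $\Gamma_{bo}$ and $\kappa_b$ are functions of $(V_b,\xout)$.
So is $\nabla_c\log\phi_o$, for every unit $c\ne b$ that is not an ancestor of $b$.
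\end{enumerate}

\begin{lemma}
\label{lem:reg}
Let $\xi=R+A\zeta$, where $R$ is a bounded random vector, $A$ is a fixed matrix and $\zeta$ is an independent standard Gaussian vector.
For $A^Tw\ne0$, let $V=w\cdot\xi$ have distribution function $F_w$.
Put $N_w=\Phi^{-1}\circ F_w$, and let $T_w$ be the increasing map from the law of $V$ to a regular law $\nu$.
\begin{enumerate}
\item[(i)] The functions $N_w(z)$ and $T_w(z)$ are smooth in $(w,z)$.
Locally uniformly in $w$, their slopes in $z$ are bounded above and away from zero, and all their derivatives grow at most polynomially in $z$.
\item[(ii)] We have $\nabla_w[T_w(w\cdot\xi)]=T_w'(V)\,(\xi-\E[\xi\mid V])$.
\item[(iii)] Suppose that the components of $\xi$ are independent, and that they and $\nu$ are normalized as in Sec.~\ref{sec:model} and satisfy Eqn.~\ref{eq:constants}.
For $|w|=1$, we then have $1/L\le T_w'\le L$ and $\|w\cdot\xi\|\le L$.
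\item[(iv)] In the setting of (iii), let $u$ be a unit vector orthogonal to $w$.
Given $V$, the variable $u\cdot\xi$ has variance at least $1$ and a density bounded by $(2\pi)^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\sigma=|A^Tw|$ and let $|w\cdot R|\le r$.
Since $F_w(z)=\E\,\Phi((z-w\cdot R)/\sigma)$, we have $|N_w(z)-z/\sigma|\le r/\sigma$.
For $z\le0$, Mills' ratio gives $\Phi'(u)\asymp(1+|z|)\Phi(u)$ uniformly over $|u-z/\sigma|\le r/\sigma$.
Therefore
\[
F_w'(z)\asymp(1+|z|)F_w(z)\asymp\Phi'(N_w(z)),
\]
which means $N_w'\asymp1$.
For $z\ge0$, use $1-\Phi$ instead.
Differentiating under the expectation bounds every derivative of $F_w$ of positive order by a polynomial in $|z|$ times $F_w'(z)$.
Repeated differentiation of $\Phi(N_w)=F_w$ then gives polynomial bounds on the derivatives of $N_w$.
The same statements hold for $N_\nu$, and for its inverse because $N_\nu'$ is bounded below.
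They therefore hold for $T_w=N_\nu^{-1}\circ N_w$.

(ii) If $f'$ is smooth and compactly supported, then $\E f(V)=f(\infty)-\int f'F_w$.
Differentiating in $w$ gives $\nabla_wF_w(z)=-F_w'(z)\,\E[\xi\mid V=z]$.
Now apply the chain rule to $F_\nu^{-1}(F_w(w\cdot\xi))$.

(iii) The function $I=\Phi'\circ\Phi^{-1}$ is concave, so
\[
F_w'(z)=\E\,I(\Phi(z-w\cdot R))\le I(F_w(z)).
\]
This says $N_w'\le1$, and likewise $N_\nu'\le1$.
Next, each component of $\xi$ is an $L$-Lipschitz function of a standard Gaussian variable.
Hence $V$ is an $L$-Lipschitz function of a standard Gaussian vector, and the Gaussian Poincar\'e inequality gives $\|V\|\le L$.
By Gaussian isoperimetry \citep{Borell1975}, the $h$-neighborhood of a set of measure $\Phi(a)$ has measure at least $\Phi(a+h)$.
Applied to $\{V\le z\}$, this yields $N_w(z+Lh)\ge N_w(z)+h$.
Thus $N_w'$ and $N_\nu'$ both lie in $[1/L,1]$, and $T_w'$ is their ratio.

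(iv) Here $A$ is the identity, and $u\cdot\zeta$ is standard normal and independent of $(R,V)$.
\end{proof}

In a unique-path circuit, all activities are consequently smooth in the weights, with derivatives that grow at most polynomially in the afferents.
The afferents have Gaussian tails, so we may differentiate under expectations.
In particular, $C$ and $G$ are smooth on the whole product of unit spheres.

\subsection{Derivation of the Fisher matrix}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
(a) By (P1), changing $w_b$ leaves all other transfer functions unchanged.
Lemma~\ref{lem:reg}(ii) therefore gives
\begin{equation}
\nabla_b\log\phi_o=\Gamma_{bo}\,\txi_b,\qquad \E[\txi_b\mid V_b,\xout]=0.
\label{eq:score}
\end{equation}
Take two different units, and name them so that $c$ is not an ancestor of $b$.
Only outputs downstream of $b$ contribute to their block
\[
\sum_o\E\big[\phi_o\Gamma_{bo}\,\txi_b\,\nabla_c\log\phi_o^T\big].
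\]
By (P2), every factor except $\txi_b$ is a function of $(V_b,\xout)$, so the block vanishes.
Eqn.~\ref{eq:score} also gives the formula for $G_b$ and the score $\delta_b\txi_b$.
We have $w_b\cdot\txi_b=0$.
For a unit vector $u\perp w_b$, Lemma~\ref{lem:reg}(iv) gives
\begin{equation}
u^TG_bu=\E\big[\kappa_b\Var(u\cdot\xi_b\mid V_b)\big]\ge\E\kappa_b>0.
\label{eq:Glower}
\end{equation}

(b) With standard Gaussian laws, $U_b=V_b/\|V_b\|$.
Let $d$ be the first unit, in a topological order, that is reached from some node by two different paths.
By minimality, these paths enter $d$ through different inputs.
Starting them at their last common node $a$ before $d$, we may assume that their interiors are disjoint.
At least one of them has an interior node.
Let $b$ be the successor of $a$ on that path, and let $j$ be the predecessor of $d$ on the other.
Choose an input $k\ne a$ of $b$.
By minimality again, $k$ and $a$ depend on disjoint sets of afferents.

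Now let every unit copy one of its inputs, with weight one.
Unit $b$ copies $k$.
The subsequent units on its path, including $d$, copy their predecessors on that path.
So do the interior units of the other path, and the units on one path from $d$ to an output.
The remaining choices are arbitrary.
Then $b$ and $d$ carry one afferent $x$, while $a$ and $j$ carry a different afferent $x'$.
The derivative of an output's activity with respect to $w_{ba}$ is $x'$ if that output copies through $b$, and zero otherwise.
The same holds for $w_{dj}$ and $d$.
The Fisher entry between these two weights is thus a nonempty sum of terms $\E[x'^2\,\phi'(x)^2/\phi(x)]>0$.
By continuity, it remains positive at nearby positive weights.

(c) Put $h=\phi'^2/\phi$, and let $K$ be its bounded antiderivative.
The entry equals $-\partial_a\E K(U_a-\vartheta)$, which vanishes if the law of $U_a$ is constant.
Conversely, suppose that it always vanishes.
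Then $\E K(U_a-\vartheta)$ does not depend on $a$, and neither does $\E h(U_a-\vartheta)$.
Since $h$ is positive and decays exponentially, its Fourier transform is analytic and has isolated zeros.
Taking Fourier transforms in $\vartheta$ shows that the characteristic function of $U_a$ does not depend on $a$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rule}]
Let $\Sigma$ be the diagonal covariance matrix of the direct afferents $x$, and let $w_x$ be their weights.
The vectors $u=(u_x,u_U)$ with $u_x^T\Sigma w_x=0$ form a complement of $w_b$.
For such a vector, $u_x\cdot(x-r)$ is centered and jointly independent of $X_b$ and all afferents that do not contact $b$ directly.
It is therefore independent of $(V_b,\kappa_b,\tilde U)$.
This gives
\[
u\cdot\txi_b=u_x\cdot(x-r)+u_U\cdot\tilde U,\qquad
u^TG_bu=(\E\kappa_b)\,u_x^T\Sigma u_x+u_U^T\,\E[\kappa_b\tilde U\tilde U^T]\,u_U .
\]
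The natural gradient is the vector $H_b$ in this complement with $u^TG_bH_b=\delta_b\,u\cdot\txi_b$ for all such $u$.
Its second part is as stated, and its first part is
\[
\frac{\delta_b}{\E\kappa_b}\Big[\Sigma^{-1}(x-r)-\frac{X_b}{\Var X_b}\,w_x\Big].
\]
Inserting $\Sigma_{ii}=r_i/c_\epsilon$ gives Eqn.~\ref{eq:three}.
\end{proof}

\subsection{A global lower bound on the natural gradient}
\label{sec:PL}

We prove Theorem~\ref{thm:global}(a).
The idea is to test the gradient of each unit in the direction of its teacher weights.
If the unit received the teacher's inputs, monotonicity would make this a direction of descent.
We treat the difference between the inputs as a perturbation and then sum over the circuit.

Fix $w\in\W$, and let $d_b=\|U_b-U_b^*\|$ for each unit.
For a given unit $b$, write
\[
V=w_b\cdot\xi_b,\qquad Y=w_b^*\cdot\xi_b,\qquad V^*=w_b^*\cdot\xi_b^*,\qquad \tilde Y=Y-\E[Y\mid V].
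\]
Let $\rho=w_b\cdot w_b^*\in(0,1]$ and $s=\sqrt{1-\rho^2}$.
Lemma~\ref{lem:reg}(iii) gives
\begin{equation}
\|\tilde Y\|\le\|Y-\rho V\|\le Ls,\qquad \|Y-V\|\le L|w_b-w_b^*|\le\sqrt2\,Ls .
\label{eq:Ybounds}
\end{equation}
The differences $U_c-U_c^*$ over the units $c$ that feed $b$ are independent by (P1), and centered by homeostasis.
Hence
\begin{equation}
\epsilon_b^2:=\|Y-V^*\|^2=\sum_{c\to b}w_{bc}^{*2}\,d_c^2 .
\label{eq:inherit}
\end{equation}

\paragraph{The derivative towards the teacher.}
For an output $o$ downstream of $b$, let $S_o(z)$ and $S_o^*(z)$ be its activity in the student and in the teacher when the voltage of $b$ is clamped at $z$.
These functions depend on the afferents only through $\xout$.
By Lemma~\ref{lem:reg}(iii),
\begin{equation}
L^{-D}\pi_{bo}\le S_o'\le L^D\pi_{bo},\qquad L^{-D}\pi_{bo}^*\le (S_o^*)'\le L^D\pi_{bo}^*.
\label{eq:slopes}
\end{equation}
We have $\Gamma_{bo}=(\log\phi)'(S_o(V))\,S_o'(V)>0$.
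With the increasing function $\Psi_o=\phi\circ S_o^*$, we also have $\phi_o^*=\Psi_o(V^*)$.
By Eqn.~\ref{eq:score}, $\E[\Gamma_{bo}\phi_o\tilde Y]=0$, and so
\begin{align}
-w_b^*\cdot\nabla_bC&=\sum_o\E\big[\Gamma_{bo}(\phi_o^*-\phi_o)\tilde Y\big]=\sum_o(P_o+Q_o),
\label{eq:split}\\
P_o&=\E\big[\Gamma_{bo}\,\Cov(\Psi_o(Y),Y\mid V,\xout)\big],\nonumber\\
Q_o&=\E\big[\Gamma_{bo}\,(\Psi_o(V^*)-\Psi_o(Y))\,\tilde Y\big].\nonumber
\end{align}

\paragraph{The main term.}
Assume $s>0$.
Let $Y'$ be a conditionally independent copy of $Y$ given $V$, with $(V,Y,Y')$ independent of $\xout$.
Then
\[
P_o=\tfrac12\,\E\big[\Gamma_{bo}\,(\Psi_o(Y)-\Psi_o(Y'))\,(Y-Y')\big],
\]
and the integrand is nonnegative.
By (P1), both $Y$ and $Y'$ have the law of $V^*$.
Each of $S_o(V)$, $S_o^*(Y)$ and $S_o^*(Y')$ therefore has law $\nu_o$, which is centered with variance at most $L^2$.
By Chebyshev's inequality, all three lie in $[-4L,4L]$ except with probability at most $3/16$.

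Furthermore, $Y=\rho V+s\,u\cdot\xi_b$ for a unit vector $u\perp w_b$.
Lemma~\ref{lem:reg}(iv) thus gives
\[
\Pr(|Y-Y'|\le s/3)\le\frac{2}{3\sqrt{2\pi}}<\frac5{16}.
\]
With probability at least $1/2$, neither exception occurs.
In that case, Eqs.~\ref{eq:constants} and~\ref{eq:slopes} give
\[
\Gamma_{bo}\ge\frac{\beta\,\pi_{bo}}{BL^{D}},\qquad
(\Psi_o(Y)-\Psi_o(Y'))(Y-Y')\ge\frac{\beta\,\pi_{bo}^*}{L^{D}}\,\frac{s^2}{9}.
\]
It follows that
\begin{equation}
P_o\ge\frac{\beta^2}{36BL^{2D}}\,\pi_{bo}\pi_{bo}^*\,s^2 .
\label{eq:P}
\end{equation}

\paragraph{The perturbation and the Fisher norm.}
We always have $\Gamma_{bo}\le BL^D\pi_{bo}$.
Since $\phi'\le B^2$, the function $\Psi_o$ is $B^2L^D\pi_{bo}^*$-Lipschitz.
With Eqn.~\ref{eq:Ybounds}, this gives
\begin{equation}
|Q_o|\le B^3L^{2D+1}\,\pi_{bo}\pi_{bo}^*\,\epsilon_b\,s .
\label{eq:Q}
\end{equation}
Similarly, $\kappa_b\le B^3L^{2D}|\pi_b|^2$, so that for every vector $u$,
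\begin{equation}
u^TG_bu\le B^3L^{2D+2}\,|\pi_b|^2\,|u|^2 .
\label{eq:Gupper}
\end{equation}
The gradient $\nabla_bC$ is orthogonal to $w_b$, and hence lies in the range of $G_b$.
Applying the Cauchy--Schwarz inequality to $u=w_b^*-\rho w_b$ yields
\begin{equation}
-w_b^*\cdot\nabla_bC\le g_b\,B^{3/2}L^{D+1}\,|\pi_b|\,s .
\label{eq:CS}
\end{equation}
We combine Eqs.~\ref{eq:split}, \ref{eq:P}, \ref{eq:Q} and~\ref{eq:CS}, and divide by $(\pi_b\cdot\pi_b^*)\,s$.
Since $\pi_b\cdot\pi_b^*\ge\theta|\pi_b||\pi_b^*|$, the student's attenuation $|\pi_b|$ cancels:
\begin{equation}
s\le M_0\Big(\epsilon_b+\frac{g_b}{\theta|\pi_b^*|}\Big),\qquad M_0=\frac{36B^4L^{4D+1}}{\beta^2}\ge36 .
\label{eq:angle}
\end{equation}
This also holds when $s=0$.

\paragraph{From weights to activities.}
Let $\hat V=(T_b^*)^{-1}(T_b(V))$.
This is an increasing function of $V$ with the law of $Y$.
Among all couplings of two laws on the line, the monotone coupling minimizes the mean square distance.
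Therefore $\|\hat V-V\|\le\|Y-V\|$, and so $\|\hat V-Y\|\le2\sqrt2\,Ls$.
Consequently,
\[
d_b=\|T_b^*(\hat V)-T_b^*(V^*)\|\le2\sqrt2\,L^2s+L\epsilon_b\le3L^2M_0\Big(\epsilon_b+\frac{g_b}{\theta|\pi_b^*|}\Big).
\]
We square this inequality, and use Eqn.~\ref{eq:inherit} and $18L^4M_0^2\le M$:
\begin{equation}
d_b^2\le M\Big(\sum_{c\to b}w_{bc}^{*2}\,d_c^2+\frac{g_b^2}{\theta^2|\pi_b^*|^2}\Big).
\label{eq:recursion}
\end{equation}

\paragraph{Summation over the circuit.}
Iterating Eqn.~\ref{eq:recursion} over the ancestors of each output gives
\[
\sum_od_o^2\le M^D\sum_o\sum_b\pi_{bo}^{*2}\,\frac{g_b^2}{\theta^2|\pi_b^*|^2}=\frac{M^D}{\theta^2}\sum_bg_b^2 .
\]
With $\ell=\log(\phi_o/\phi_o^*)$, the integrand of the cost is
\[
\phi_o^*(e^\ell-1-\ell)\le\tfrac12\max(\phi_o,\phi_o^*)\,\ell^2\le\tfrac12B^3(U_o-U_o^*)^2 .
\]
Hence $C\le\frac12B^3M^D\theta^{-2}\sum_bg_b^2$, as claimed.
At a stationary point, Eqn.~\ref{eq:recursion} gives $d_b=0$ for all units by induction.
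Eqn.~\ref{eq:angle} then gives $w=w^*$.
\qed

\subsection{Preservation of signs and convergence of the flow}

\begin{lemma}
\label{lem:dale}
In the setting of Theorem~\ref{thm:global}, there is $\omega_0>0$ such that $v_{bj}(w)>0$ whenever $w\in\W$ and $w_{bj}\le\omega_0$.
\end{lemma}

\begin{proof}
For $o$ downstream of $b$, write $\Gamma_{bo}=\pi_{bo}\hat\Gamma_{o}$.
Here $\hat\Gamma_o>0$ is the product of $(\log\phi)'(U_o)$ and the slopes of the transfer functions on the path.
The quantities
\[
\hat G_o=\E[\phi_o\hat\Gamma_o^2\,\txi_b\txi_b^T],\qquad \hat f_o=\E[(\phi_o^*-\phi_o)\hat\Gamma_o\,\txi_b]
\]
are continuous on the compact closure $\overline\W$.
As in Eqn.~\ref{eq:Glower}, the kernel of $\hat G_o$ is spanned by $w_b$.
On $\W$,
\[
v_b=\frac{\sum_o\pi_{bo}}{\sum_o\pi_{bo}^2}\;\hat v(w,p,q),\qquad
\hat v(w,p,q)=\Big(\sum_op_o\hat G_o\Big)^{+}\sum_oq_o\hat f_o,
\]
with probability vectors $p_o\propto\pi_{bo}^2$ and $q_o\propto\pi_{bo}$.
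The function $\hat v$ is continuous on the compact set of all $w\in\overline\W$ and all probability vectors $p,q$ on the downstream outputs.
It therefore suffices to show that $\hat v_j>0$ when $w_{bj}=0$.

In that case, let $x_J$ be the afferents on which $\xi_{bj}$ depends.
The variables $V_b$, $\phi_o$, $\hat\Gamma_o$ and the other inputs of $b$ do not depend on $x_J$.
Thus $\txi_{bj}=\xi_{bj}$, and the off-diagonal entries in row $j$ of $\hat G_o$ vanish.
So $\hat v_j$ has the sign of $\sum_oq_o\hat f_{oj}$, where
\[
\hat f_{oj}=\E\big[\hat\Gamma_o\,\Cov(\phi_o^*,\xi_{bj}\mid\text{all afferents except }x_J)\big].
\]
Write each afferent in $x_J$ as an increasing function $N^{-1}$ of a standard Gaussian variable.
For independent standard Gaussian vectors $\zeta,\zeta'$ and smooth Lipschitz functions $f,g$, the Gaussian covariance identity \citep[see][]{Houdre1998} reads
\[
\Cov(f(\zeta),g(\zeta))=\int_0^1\E\big[\nabla f(\zeta)\cdot\nabla g(t\zeta+\sqrt{1-t^2}\,\zeta')\big]\,\mathrm dt .
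\]
All components of the gradient of $\phi_o^*$ are strictly positive, because $w^*\in\W$.
The gradient of $\xi_{bj}$ is nonnegative and nonzero, because each unit has nonnegative weights that are not all zero.
Hence the covariance is positive, and so is $\hat f_{oj}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}(b) and (c)]
Let $K_\omega\subset\W$ be the compact set on which all weights are at least $\omega$.
Choose $\omega\in(0,\omega_0]$ with $w(0)\in K_\omega$.
The field $v$ is smooth on $\W$, and by Lemma~\ref{lem:dale} the flow cannot leave $K_\omega$.
It therefore exists for all positive times.
Part (a) gives $\dot C\le-\lambda\theta^2C$, which proves (c).
In general, $\theta$ is bounded away from zero on $K_\omega$, so $C\to0$.
Every zero of $C$ is stationary, and hence $w(t)\to w^*$.

At $w^*$, the Hessian of the Kullback--Leibler divergence equals the Fisher matrix.
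With $\Delta=w-w^*$, this gives
\begin{equation}
v(w)=-\Delta+O(|\Delta|^2).
\label{eq:linear}
\end{equation}
It follows first that $|\Delta|=O(e^{-3t/4})$.
The derivative of $e^t\Delta$ is then $O(e^{-t/2})$, so $e^t\Delta$ converges.
\end{proof}

\subsection{Analysis of the spike-driven rule}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Let $H_t(w)$ be the vector in Eqn.~\ref{eq:rule}, evaluated on trial $t$ at weights $w$.
Its mean is $v(w)$, and each of its blocks is orthogonal to $w_b$.
The update is therefore
\[
w_t=w_{t-1}+\frac{v(w_{t-1})+Z_t}{t}+R_t,\qquad |R_t|\le\frac{|H_t(w_{t-1})|^2}{t^2},
\]
where $Z_t=H_t(w_{t-1})-v(w_{t-1})$ is a martingale difference and $R_t$ accounts for normalization.
Choose $\omega\in(0,\omega_0]$ such that the initial weights lie in $K_\omega$.
Let $\tau$ be the first exit time from $K_{\omega/4}$.
Up to this time, the conditional second moments of $H_t(w_{t-1})$ are uniformly bounded.

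\emph{Signs.}
By the inequalities of Doob and Markov, if $t_0$ is large, the following holds with probability at least $1-\varepsilon$: every sum of $Z_t/t+R_t$ over an interval in $(t_0,\tau]$ has norm at most $\omega/4$.
We may also assume that $|v|/t_0\le\omega/4$ on $K_{\omega/4}$.
Suppose that, on this event, some weight falls below $\omega/4$ at time $\tau$.
Consider the last earlier time at which it was at least $\omega$.
Its next drift step is at least $-\omega/4$, and all later drift steps up to $\tau$ are positive by Lemma~\ref{lem:dale}.
Its value at time $\tau$ is then at least $\omega/2$, a contradiction.
Thus $\Pr(\tau=\infty)\ge1-\varepsilon$.

\emph{Convergence.}
For $t\le\tau$, Taylor's formula and Theorem~\ref{thm:global}(a) give constants $c,c'>0$ with
\[
\E[C(w_t)\mid\text{past}]\le C(w_{t-1})-\frac ct\,C(w_{t-1})+\frac{c'}{t^2}.
\]
We apply the almost-supermartingale theorem \citep{Robbins1971} to the stopped process.
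It shows that, almost surely on $\{\tau=\infty\}$, $C(w_t)$ converges and $\sum_tC(w_{t-1})/t<\infty$.
The limit must be zero, so $\Delta_t=w_t-w^*\to0$.

\emph{Fluctuations.}
All estimates in this step hold almost surely on $\{\tau=\infty\}$.
By Eqn.~\ref{eq:linear},
\begin{equation}
t\Delta_t=t_0\Delta_{t_0}+\sum_{k=t_0+1}^t\big(Z_k+kR_k+O(|\Delta_{k-1}|^2)\big).
\label{eq:telescope}
\end{equation}
The bounded second moments and Kronecker's lemma give $\sum_{k\le t}Z_k=o(t^{0.6})$ and $\sum_{k\le t}k|R_k|=o(t^{0.1})$.
Since $\Delta_k\to0$, the numbers $a_t=t|\Delta_t|$ satisfy
\[
a_t\le O(t^{0.6})+0.3\sum_{k<t}a_k/k .
\]
Hence $A_t=\max_{k\le t}a_k/k^{0.6}$ obeys $A_t\le O(1)+A_t/2$, and $|\Delta_t|=O(t^{-0.4})$.
The quadratic terms in Eqn.~\ref{eq:telescope} thus sum to $O(t^{0.2})$.
The martingale differences $Z_k-H_k(w^*)$ have conditional variances $O(|\Delta_{k-1}|^2)=O(k^{-0.8})$, so their sum is $o(\sqrt t)$.
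Altogether,
\[
\sqrt t\,\Delta_t-\frac1{\sqrt t}\sum_{k=t_0+1}^tH_k(w^*)\longrightarrow0 .
\]
The vectors $H_k(w^*)$ are independent and identically distributed, with mean zero and covariance $G^+GG^+=G^+$.
Their normalized sum is asymptotically independent of any finite number of trials.
The central limit theorem therefore remains valid after conditioning on the fixed event $\{\tau=\infty\}$.
Finally, $C=\frac12\Delta^TG(w^*)\Delta+O(|\Delta|^3)$, and $G(w^*)$ has rank $p$.
\end{proof}

\subsection{Extension to plastic nonlinearities}

\begin{proof}[Proof of Theorem~\ref{thm:plastic}]
Let $\xi_b$ now consist of the direct afferents and the features $\psi_k(U_c)$.
Its components need not be independent, but its law still does not depend on any weight, and (P2) still holds.
The features are bounded, and the direct afferents supply independent Gaussian noise.
Parts (i) and (ii) of Lemma~\ref{lem:reg} therefore apply.
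Eqn.~\ref{eq:score} and block diagonality follow as before.

Suppose that $C(w)>0$.
Let $b$ be the first unit, in a topological order, for which $U_b\ne U_b^*$ with positive probability.
Then $\xi_b=\xi_b^*$ almost surely, so $Y=V^*$ and all terms $Q_o$ in Eqn.~\ref{eq:split} vanish.
Since $w_b\cdot\nabla_bC=0$,
\[
(w_b^*-w_b)\cdot\nabla_bC=-\sum_oP_o .
\]
For each downstream output, $\Gamma_{bo}>0$ and $\Psi_o$ is strictly increasing.
Thus $P_o>0$ unless $Y=f(V)$ almost surely for some measurable $f$.

Suppose that such an $f$ exists.
Fix typical values of all inputs except one direct afferent $x_i$, which has a positive density on the line.
Varying $x_i$ shows that $f$ agrees almost everywhere with an affine function of slope $w_{bi}^*/w_{bi}>0$.
Since $V$ has a density, $V^*$ is almost surely an increasing affine function of $V$.
Eqn.~\ref{eq:homeo} then gives $U_b=U_b^*$, contrary to the choice of $b$.
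\end{proof}

\subsection{Local minima without homeostasis}
\label{sec:counter}

Take one standard Gaussian afferent and the rate $\phi(a\,T(wx))$, with a fixed function $T$, weights $w,a>0$ and teacher $w=a=1$.
The function
\[
T_0(z)=z\Big(1+\tfrac1{20}\sin(2\pi\log_2|z|)\Big),\qquad T_0(0)=0,
\]
is odd and has slope between $1/2$ and $3/2$.
For $T=T_0$, the cost vanishes exactly at the isolated points $(w,a)=(2^k,2^{-k})$, $k\in\mathbb Z$.
Choose any finite number of these points with $k\ne0$, and surround them by small disjoint closed discs that avoid $(1,1)$.

Now let $T$ be the convolution of $T_0$ with a narrow, even, smooth probability density.
It is smooth, increasing, odd and nonlinear.
As the density narrows, the cost converges locally uniformly to that of $T_0$, so each disc eventually contains a local minimum in its interior.
Zero cost would require $aT(wz)=T(z)$ for all $z$, and differentiating at zero gives $aw=1$.
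If $w\ne1$, iterating this identity forces $T(z)=T'(0)z$, which is false.
All these local minima therefore have positive cost.

\end{document}
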